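# Size-$k$ Augmentation Scheduling Can Lose $\Theta(1/k)$ of the Capacity Region under Independent Bernoulli Arrivals, Even with Known Link Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Augmentation schedulers update a matching along alternating paths and cycles with at most $k$ new links. Park, Kang, and Joo combine this rule with UCB learning and give a guarantee of $\frac{k-1}{k+1}$ of the capacity region. We ask how much the guarantee could gain from perfect learning. For each $k\ge2$, we construct a network with $8k+15$ nodes, unequal link rates, and independent Bernoulli arrivals within a fraction $1-\frac1{40k+60}$ of the capacity region. With exact weights, its backlog tends to infinity almost surely and grows linearly with positive probability. The worst-case throughput loss with exact weights is therefore $\Theta(1/k)$. The backlog also diverges when the rates are learned by any consistent estimator. The construction does not cover schemes that restart their exploration in every frame.

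## I. Introduction

Under primary interference, a wireless scheduler activates a matching in each time slot. A maximum weight matching achieves the whole capacity region [1], and so does a randomized comparison between entire matchings [2]. Both need network-wide coordination. Bui, Sanghavi, and Srikant [3] replace the global comparison by local comparisons along augmentations with at most $k$ new links. Their protocol uses $O(k)$ control rounds per slot and achieves $\frac{k}{k+2}$ of the capacity region. Park, Kang, and Joo [4] run it on UCB indices to handle unknown link rates. They call the scheme A$^k$-UCB and give the guarantee $\frac{k-1}{k+1}$.

These guarantees rest on a static fact, also used in approximation algorithms [5]: a matching with no short improving augmentation has nearly maximum weight. A poor local optimum need not cost any throughput, however, because serving it drains its queues and the scheduler then moves on. Indeed, the simulations in [4] find throughput near capacity and almost independent of $k$. To our knowledge, no published example shows that the protocol is unstable inside the capacity region under independent Bernoulli arrivals, the traffic used in those simulations.

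The traffic model matters in such questions. For greedy maximal matching, Joo, Lin, and Shroff [6] obtain instability from arrivals that are coordinated across links. Dimakis and Walrand [7] show that independent randomness in the arrivals can remove an instability of the greedy rule, for example on a ring of six links. The result closest in spirit to ours is due to Ghaderi, Borst, and Whiting [8]. They show that aggressive random access can be unstable under Poisson arrivals because it stays in inefficient schedules for long periods. Instability through growing oscillations goes back to [9], [10]. An augmentation scheduler is harder to trap than aggressive random access, since it compares weights and quickly takes any short improvement.

In this work, we show that it can still be trapped. Our contributions are as follows.

- For every $k\ge2$, we construct a planar network with $8k+15$ nodes, maximum degree $5$, and unequal link rates. With exact or sufficiently accurate weights, size-$k$ augmentation is unstable on it under independent Bernoulli arrivals at load at most $1-\frac1{40k+60}$. This holds even if the scheduler finds the best augmentation, or runs to a local optimum, in every slot.
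- It follows that the worst-case efficiency $\gamma_k$ of the protocol with exact weights satisfies $\frac1{40k+60}\le1-\gamma_k\le\frac2{k+1}$ for $k\ge2$. Perfect learning can thus reduce the loss allowed in [4] by at most a constant factor.
- On the same network, the backlog diverges under every consistent rate estimator. Its time average is also unbounded under A$^k$-UCB with the per-frame resets removed.

For A$^k$-UCB with resets, we show only that no frame length works for all networks and rates. We leave open its efficiency when the frame length is tuned to both.

Section II gives the model and Section III the construction. Section IV proves instability, Section V treats learned rates, and Section VI concludes.

## II. System Model

The network is a graph with link set $\mathcal L$, and $\mathcal S$ is its set of matchings. As in [3], links are undirected and each has one queue. In slot $t$, the scheduler activates $S_t\in\mathcal S$. Link $i$ is *busy* if $i\in S_t$ and $q_i(t)>0$. The queues evolve as
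$$q_i(t+1)=q_i(t)-X_i(t)\,\mathbb I\{i\text{ is busy}\}+A_i(t),$$
where $A_i(t)$ and $X_i(t)$ are Bernoulli variables with means $\lambda_i$ and $\mu_i>0$, all mutually independent. Let $q^*(t)=\max_iq_i(t)$. The *load*, *workload*, and *weight* of link $i$ are
$$\rho_i=\lambda_i/\mu_i,\qquad x_i=q_i/\mu_i,\qquad w_i=\mu_iq_i=\mu_i^2x_i .$$
We write $w(S,t)=\sum_{i\in S}w_i(t)$. The capacity region $\Lambda$ consists of the vectors $\boldsymbol\lambda$ whose load vector lies in the convex hull of the matchings [1]. The network is *rate stable* if $q^*(t)/t\to0$ almost surely.

A *move* replaces a matching $S$ by a matching $S'$ such that $S\triangle S'$ is a path or a cycle and $|S'\setminus S|\le k$. The scheduler evaluates moves using nonnegative indices $\tilde w_i(t)$, which may depend on the past. We consider three properties, with constants $\delta>0$, $\eta\in(0,1)$, and $C_0\ge0$.

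- **(A1)** $S_t$ is obtained from $S_{t-1}$ by finitely many moves, none of which decreases the index sum.
- **(A2)** Given the past and the current indices, with probability at least $\delta$, the index sum of $S_t$ is at least that of every matching one move away from $S_{t-1}$.
- **(A3)** $|\tilde w_i(t)-w_i(t)|\le\eta q^*(t)+C_0$ for all $i$.

The protocol of [3], [4], with any seed probability in $(0,1)$, satisfies (A1), since its augmentations can be applied one at a time. It satisfies (A2), since any given improving move is the only one built with probability bounded below.

Exact weights satisfy (A3) for every $\eta$. So do weights computed from queue lengths frozen over frames of fixed length. A common positive scaling of the indices in a slot does not affect (A1) or (A2).

The *efficiency* $\gamma_k$ is the supremum of those $\gamma$ for which the protocol with exact weights is rate stable for every network, every $\boldsymbol\mu$, and every $\boldsymbol\lambda\in\gamma\Lambda$.

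## III. A Network of Two Odd Rings

Fix $k\ge2$ and let $n=2k+3$. The network $\mathcal G_k$ contains two disjoint rings $R\in\{1,2\}$. We write $R'$ for the other ring. Each ring has nodes $v_0,\dots,v_{2k+2}$ in cyclic order, and we put $a=v_0$ and $b=v_{2k+2}$. We add the following links.

- The *bridge* $f$ joins the two nodes $b$.
- The *shared links* $e_1,e_2$ join the two nodes $a$ to one common new node $o$.
- The *trigger* $g_R$ joins node $a$ of ring $R$ to a new leaf.
- The *probe* $p(v)$ joins each ring node $v$ to a new leaf.

Triggers, shared links, and probes are called *fast*. The network is planar, with $4n+3=8k+15$ nodes and maximum degree $5$.

```
          g_1                      g_2
           |     e_1       e_2      |
   v_1 --- a --------- o ---------- a --- v_1
    :      |                        |      :
    :..... b ---------- f --------- b .....:
```
*Fig. 1. The network $\mathcal G_k$ without its probes. Each dotted path has $2k+1$ links.*

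A ring node is *exposed* if no scheduled ring link covers it. Let $M_v$ be the matching of $k+1$ ring links that exposes only $v$. Let $M^*$ be the matching of $k$ ring links that exposes $b$, $a$, and $v_1$. The basic obstruction is that
$$M_a\cap M_b=M_a\cap M^*=\emptyset ,\tag{1}$$
so no single move leads from $M_b$ or $M^*$ to $M_a$.

Let $\nu=10^{-4}/n$, and let $\varepsilon>0$ be a small constant depending on $k$. We set the rates and loads as follows.

| Link | $\mu_i^2$ | $\rho_i$ |
|---|---|---|
| trigger | $1$ | $0.07$ |
| shared link | $\varepsilon$ | $0.14$ |
| probe $p(v_1)$ | $\varepsilon^3$ | $0.06$ |
| any other probe | $\varepsilon^3$ | $\nu$ |
| ring link $i$ | $\varepsilon^5$ | $\sum_{v:\,i\in M_v}\pi_v-0.026/n$ |
| bridge | $\varepsilon^7$ | $0.722$ |

Here $\pi_v$ is the total load of the fast links at $v$ for $v\ne b$, and $\pi_b=1-\sum_{v\ne b}\pi_v\ge0.7299$. Every ring link belongs to $M_a$, $M_b$, or $M_{v_1}$, so all loads lie in $(0,1)$. In each ring,
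$$\sum_{\text{ring links }i\ni v}\rho_i=1-\pi_v-\frac{0.052}{n},\qquad\sum_{\text{ring links }i}\rho_i=k+1-0.026 .\tag{2}$$

**Lemma 1.** *The arrival vector belongs to $\left(1-\frac1{20n}\right)\Lambda$.*

The proof is in Appendix A.

*Remarks:* The following picture may guide the reader, although the proofs do not rely on it. An odd ring serves at most $k+1$ links at a time, which is Edmonds' odd-set constraint [11]. It can serve one further link at its exposed node at no cost.

While the bridge is scheduled, it occupies that place in both rings, and by (1) a trigger cannot take it over. The trigger's queue grows until the trigger and $p(v_1)$ together displace a ring link. This wasteful service continues until $p(v_1)$ is nearly empty. The exposed node then advances along the ring, the bridge comes within reach and is removed, and all fast queues drain. The bridge then returns, and the pattern repeats. The rings lose a constant amount of service per slot, spread over $\Theta(k)$ links.

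## IV. Performance Evaluation

We first reduce the problem to a deterministic one. We then analyze one period of the oscillation, and finally add up the losses across periods.

### A. Settled slots

The first lemma holds on any network. Suppose that (A1)–(A3) hold from slot $N\ge C_0/\eta$ on, and that $q^*(N)\le N$. Put $K=6|\mathcal L||\mathcal S|$. A slot $t\ge N$ is *settled* if no move from $S_t$ raises $w(\cdot,t)$ by more than $K\eta t$. Let $B_i(s,t)$ count the slots in $[s,t)$ in which link $i$ is busy.

**Lemma 2.** *(a) If moves made in slots $s,\dots,t$, with $s\ge N$, lead from $S$ to $S'$, then $w(S',t)\ge w(S,t)-K(t-s+\eta t)$.*

*(b) With probability tending to $1$ as $N\to\infty$, uniformly in the history up to $N$, the following hold for all $N\le s\le t$. At most $\eta t$ slots in $[N,t]$ are unsettled, and every link satisfies*
$$\big|x_i(t)-x_i(s)-\rho_i(t-s)+B_i(s,t)\big|\le\eta t .\tag{3}$$

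The proof is in Appendix B.

On $\mathcal G_k$ we take $\eta=\varepsilon^{10}$ and write $u=\varepsilon^5t$, so that $\eta t=\varepsilon^5u$. We evaluate $u$ at the slot under discussion. An error bound for an earlier slot remains valid with a later value of $u$.

We start in a large slot $N$ with an arbitrary schedule and
$$q_i(N)=\lceil\mu_iN\rceil\ \text{ for ring links and the bridge},\qquad x_i(N)\le\eta N\ \text{ for fast links}.\tag{4}$$
We work on the event of Lemma 2(b). In particular, consecutive settled slots are $O(\varepsilon^5u)$ apart, and $|x_i(t)-x_i(s)|\le t-s+\varepsilon^5u$.

Let $\bar x_R$ be the mean workload of the ring links of $R$, and let $W_R=\varepsilon^5\bar x_R$. Let $F$ be the total workload of the fast links, and put $\kappa=0.0004/n$. Lemmas 3–8 concern the slots before the first violation of
$$\bar x_1,\ \bar x_2,\ x_f\ge\kappa t,\qquad|x_i-\bar x_R|\le Du\ \text{ for ring links }i\text{ of }R,\qquad F\le200u .\tag{H}$$
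Condition (H) holds at time $N$, and we will show that it is never violated.

The constant $D$ depends only on $k$ and is fixed after Lemma 8. We then choose $\varepsilon$ small, and finally $N$ large. Constants in $O(\cdot)$ depend only on $k$ and $D$.

By (3) and (4), all workloads are at most $2t$. Hence (H) separates the weights as follows:
$$\begin{gathered}\kappa u\le W_R\le2u,\qquad w_i=W_R+O(\varepsilon^5u)\ \text{ for ring links of }R,\\ w_{e_R}=O(\varepsilon u),\qquad\kappa\varepsilon^2u\le w_f\le2\varepsilon^2u,\qquad w_{p(v)}=O(\varepsilon^3u).\end{gathered}\tag{5}$$
Define the excess weight $V(t)=w(S_t,t)-(k+1)(W_1(t)+W_2(t))$. Weights change by at most $1$ per slot, so Lemma 2(a) gives
$$V(t)\ge V(s)-O(t-s+\varepsilon^5u)\qquad\text{for }s\le t.\tag{6}$$

**Lemma 3.** *In every slot, $w_{g_R}\le W_R+O(\varepsilon^5u)$. In a settled slot, the following also hold.*

*(a) Each ring either uses some $M_v$ or is **split**. A ring is split if it uses $M^*$ and its trigger is scheduled, and in that case $w_{g_R}\ge W_R-O(\varepsilon^3u)$.*

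*(b) The bridge and a shared link are not both scheduled.*

*(c) Up to $O(\varepsilon^2u)$, $V$ equals the total weight of the triggers and shared links scheduled at unsplit rings.*

*(d) If ring $R$ uses $M_a$, then $w_{e_R}\le V+O(\varepsilon^2u)$.*

*Proof.* Let $s\le t$ be the last settled slot in which $g_R$ is not busy, or $N$ if there is none. The trigger bound holds at $s$, because adding an unscheduled trigger removes at most one link, of weight at most $W_R+O(\varepsilon^5u)$. From $s$ to $t$, up to $O(\varepsilon^5u)$, the trigger's weight falls by $0.93(t-s)$ and $W_R$ falls by at most $\varepsilon^5(t-s)$. So the bound holds at $t$.

(a) The number $j$ of exposed nodes is odd. Suppose $j\ge3$. Then at most $k$ ring links are scheduled, and the exposed nodes cut the ring into $j$ arcs. An arc with $m$ scheduled links has $m+1$ unscheduled links. If $m<k$, flipping the arc and dropping the non-ring links scheduled at its ends is a move. By (5), this move gains $W_R-O(\varepsilon u)$ unless it drops the trigger.

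At most one arc has $m=k$, and only if $j=3$. All other arcs must end at $a$, with the trigger scheduled. Only two arcs end at $a$, so $j=3$, the third arc has $m=k$, and the ring uses $M^*$. Flipping the single link $av_1$ gives the lower bound on $w_{g_R}$.

(b) If $f$ and $e_R$ were both scheduled, then $a$ and $b$ would both be exposed. By (a), $a$ would then be used by the trigger, a contradiction.

(c) This follows from (a), (5), and the trigger bound.

(d) If $e_R$ is scheduled, use (c). Otherwise, adding $e_R$ removes at most the link at $a$ and $e_{R'}$. Each removed link is a probe or is counted in (c). ∎

### B. Service loss in a single period

An exposed node is *idle* if it has no busy link, and a ring is idle if it has an idle node. The next lemma is the reason for placing a probe at every node.

**Lemma 4.** *Suppose that ring $R$ is idle in a settled slot $t$. Then it is not split, its trigger and probes have workloads $O(\varepsilon^2u)$, and*
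$$x_{e_R}\le x_{e_{R'}}+O(\varepsilon^2u),\qquad w_{e_R}\le V+O(\varepsilon^2u).\tag{7}$$

*Proof.* A ring whose trigger has workload $O(\varepsilon^2u)$ is not split, by Lemma 3(a). If $t-N=O(\varepsilon^2u)$, all fast workloads are $O(\varepsilon^2u)$ and the claims follow. We may therefore exclude this case whenever it arises below.

Call an exposed node *open* if no link at it is busy, except possibly its probe. List the ring nodes as
$$v_1,v_3,\dots,v_{2k+1},v_0,v_2,\dots,v_{2k+2}.$$
Let $v$ be open in a settled slot $s$. Let $v'$ be next to $v$ in the list, and let $z$ be the ring node between them. Then $zv'$ is scheduled. This is clear for $M_v$. In a split ring, the pair $(v,v')$ can only be $(v_1,v_3)$ or $(b,v_{2k})$, and $M^*$ contains the required link in both cases.

Consider the move that adds $vz$ and $p(v')$, and drops $zv'$ and any link at $v$. It adds $2\le k$ links. Since $s$ is settled, (5) gives
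$$x_{p(v')}(s)\le x_{p(v)}(s)+O(\varepsilon^2u).$$
Suppose that $x_{p(v)}(s)=O(\varepsilon^2u)$. Then $p(v')$ also has workload $O(\varepsilon^2u)$, and its load is at least $\nu$. By (3), it was busy in a settled slot $s'\le s$ with $s-s'=O(\varepsilon^2u)$. In that slot, $v'$ is open and its probe has workload $O(\varepsilon^2u)$. The argument can thus be repeated from $(v',s')$.

Start from the idle node in slot $t$. Its probe is either empty or can be added at no cost, so the probe's workload is $O(\varepsilon^2u)$. After fewer than $n$ steps in each direction along the list, we find that all probes of $R$ have workloads $O(\varepsilon^2u)$ at time $t$. We also find a settled slot $s$, with $t-s=O(\varepsilon^2u)$, in which $a$ is open and $w_{p(a)}=O(\varepsilon^5u)$.

In slot $s$, the ring uses $M_a$, and each of $g_R$ and $e_R$ is empty or unscheduled. Considering the moves that add them, we obtain $w_{g_R}(s)=O(\varepsilon^5u)$ and $w_{e_R}(s)\le w_{e_{R'}}(s)+O(\varepsilon^5u)$. Lemma 3(d) also applies at $s$. These three bounds carry over to the claims at $t$ by (3) and (6). ∎

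**Lemma 5.** *In every slot, $F=O\big(\min\{x_{e_1},x_{e_2}\}+\varepsilon^2u\big)$.*

*Proof.* Fix $R$ and $t$. Let $s\le t$ be the last settled slot in which $R$ is idle, or $N$ if there is none. Consider a settled slot in $(s,t)$ in which $e_{R'}$ is busy. Neither $e_R$ nor $f$ is scheduled, and ring $R$ has an exposed node that is not idle. So the trigger or a probe of $R$ is busy. These links have total load at most $0.1301$. By (3) and Lemma 4,
$$0.14(t-s)-x_{e_{R'}}(t)\le0.1301(t-s)+O(\varepsilon^2u).$$
Hence $t-s=O(x_{e_{R'}}(t)+\varepsilon^2u)$. By Lemma 4 at time $s$, or by (4) if $s=N$, the same bound holds at time $t$ for the workload of every fast link at $R$, including $e_R$. Exchanging the two rings completes the proof. ∎

We now divide time into periods. Put $t_0=N$. For $j\ge1$, let $s_j$ be the first settled slot at or after $t_{j-1}$ in which the bridge is scheduled. Let $t_j$ be the first slot after $s_j$ in which a move removes the bridge. We call $[s_j,t_j)$ a *locked period*. A settled slot lies in a locked period if and only if the bridge is scheduled in it.

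**Lemma 6.** *For $j\ge1$, we have $V(t_j)\ge\kappa u/2$. Moreover, some ring $R$ has a node $v\ne v_1$ such that, at time $t_j$,*
$$w_{g_R}\ge W_R-O(\varepsilon^3u),\qquad x_{p(v_1)}\le x_{p(v)}+O(\varepsilon^2u).\tag{8}$$

*Proof.* Let $s$ be the last settled slot before $t_j$. Since $t_j-s=O(\varepsilon^5u)$, we may evaluate all weights at time $t_j$, with errors $O(\varepsilon^5u)$. By *side $R$* we mean ring $R$ together with its fast links.

*Step 1: the matchings before the removal.* We claim that, from $S_s$ until the bridge is removed, each side has one of two forms:

1. $M_b$ alone.
2. $k$ ring links, the trigger, and possibly the probe at the exposed node other than $a$ and $b$. In this form, $w_{g_R}\ge W_R-O(\varepsilon^3u)$.

The claim holds for $S_s$ by Lemma 3. In these forms $o$ is unmatched, so a move that keeps $f$ changes only one side. The proof of Lemma 2(a) then applies to each side separately. Hence the weight of a side never falls more than $O(\varepsilon^5u)$ below its weight in $S_s$, which is at least $(k+1)W_R-O(\varepsilon^3u)$. By (5) and the trigger bound, a matching of the side that avoids $b$ and is this heavy has one of the two forms. The claim follows by induction on the moves. In both forms, the side weighs $(k+1)W_R+O(\varepsilon^3u)$.

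*Step 2: the removal.* The move that removes $f$ loses $w_f\ge\kappa\varepsilon^2u$, so it gains at least $\kappa\varepsilon^2u/3$ on some side $R$. A side with at most $k$ ring links weighs at most $(k+1)W_R+O(\varepsilon^3u)$. So does a side with neither its trigger nor its shared link. Thus, after the move, side $R$ consists of $M_a$ and one of $g_R,e_R$.

By (1), ring $R$ used neither $M_b$ nor $M^*$ before the move. So side $R$ had the second form, with its third exposed node $v$ different from $v_1$. This gives the first part of (8).

*Step 3: the probes.* The matching $M^*\cup\{g_R,p(v_1)\}$ is at most one move away from side $R$ of $S_s$. Since $s$ is settled, that side weighed at least $kW_R+w_{g_R}+w_{p(v_1)}-O(\varepsilon^5u)$. Just before the removal, it weighed at most $kW_R+w_{g_R}+w_{p(v)}+O(\varepsilon^5u)$. By Step 1, $w_{p(v_1)}\le w_{p(v)}+O(\varepsilon^5u)$. This is the second part of (8).

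*Step 4: the excess weight.* Since $o$ was unmatched, the removing move is a path through $f$. It cannot exchange $g_R$ for $e_R$, because these two links would form a separate component. So side $R$ ends with $M_a\cup\{g_R\}$ and weighs at least $(k+2)W_R-O(\varepsilon^3u)$.

Follow the path from $f$ into side $R'$. An added fast link ends the path, so each removed link follows an added ring link. No link of this side weighs more than $W_{R'}+O(\varepsilon^5u)$, so the side loses at most $O(\varepsilon^5u)$. Later moves in the same slot lose at most $O(\varepsilon^5u)$, by Lemma 2(a). Hence $V(t_j)\ge W_R-O(\varepsilon^3u)\ge\kappa u/2$. ∎

**Lemma 7.** *In every slot, $F\le110u$, and the current locked period, if any, has lasted at most $201u$ slots. In a completed locked period $[s_j,t_j)$, every ring $R$ with $W_R(t_j)\le W_{R'}(t_j)+\varepsilon u$ is split in at least $0.059(t_j-s_j)$ settled slots.*

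*Proof.* *Step 1: between locked periods.* We show that
$$F(t)\le F(s)+O(\varepsilon u)\qquad\text{for }t_{j-1}\le s\le t\le s_j .\tag{9}$$
Consider a settled slot in $[s,t)$ in which no fast link is busy. The bridge is not scheduled, so both rings are idle, and $V=O(\varepsilon^2u)$ by Lemma 3(c). By (7) and Lemma 5, $F=O(\varepsilon u)$ in that slot. After the last such slot, or after $s$ if there is none, some fast link is busy in every settled slot. The fast links have total load at most $0.5402<1$, so (3) gives (9).

*Step 2: the start of a locked period.* We show that $F(s_j)=O(\sqrt\varepsilon\,u)$. For $j=1$, this follows from (4) and (9).

For $j\ge2$, we have $V(t_{j-1})\ge\kappa u/2$ by Lemma 6, and $V(s_j)=O(\varepsilon^2u)$ by Lemma 3(c). Let $s\le s_j$ be the first settled slot after $t_{j-1}$ with $V(s)\le\varepsilon^{3/2}u$. Apply (6) from the preceding settled slot, or from $t_{j-1}$ if that is later. This gives $V(s)\ge\varepsilon^{3/2}u/2$. By Lemma 3(c), some ring $R$ uses $M_a$ in slot $s$. By Lemma 3(d), $x_{e_R}(s)=O(\sqrt\varepsilon\,u)$. Lemma 5 and (9) now give the claim.

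*Step 3: within a locked period.* Let $s_j\le t\le t_j$ and $\ell=t-s_j$. Let $\sigma_R$ count the settled slots in $[s_j,t)$ in which ring $R$ is split. In a settled slot of this period, an unsplit ring uses $M_b$, so neither its trigger nor $p(v_1)$ is scheduled. A split ring is not idle, by Lemma 4, so both of these links are busy. By (3) and Step 2,
$$\sigma_R=0.07\ell-x_{g_R}(t)+O(\sqrt\varepsilon\,u)=0.06\ell-x_{p(v_1)}(t)+O(\sqrt\varepsilon\,u).\tag{10}$$
Since $x_{g_R}=w_{g_R}\le2u+O(\varepsilon^5u)$, we get $\ell\le201u$. Hence $F(t)\le0.5402\ell+O(\sqrt\varepsilon\,u)\le109u$. Together with (9), this gives $F\le110u$ in all slots.

Now take $t=t_j$, and let $R$ be the ring of Lemma 6. The first part of (8), together with (10) and $\sigma_R\ge0$, gives $\ell\ge\kappa u$. The second part gives $x_{p(v_1)}\le\nu\ell+O(\sqrt\varepsilon\,u)$. Therefore
$$\sigma_R\ge(0.06-\nu)\ell-O(\sqrt\varepsilon\,u).$$
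If $W_{R'}\le W_R+\varepsilon u$, then $x_{g_{R'}}\le x_{g_R}+O(\varepsilon u)$ by Lemma 3 and (8). By (10), $\sigma_{R'}$ then satisfies the same bound. For small $\varepsilon$, this bound is at least $0.059\ell$. ∎

### C. Scheduling efficiency

It remains to show that the workloads within each ring stay balanced, and that locked periods occupy a constant fraction of time.

**Lemma 8.** *There is a constant $C_1$, depending on $k$ but not on $D$, such that the following hold for $N\le s\le t$.*

*(a) $B_f(s,t)\le0.72(t-s)+C_1u$.*

*(b) $|x_i(t)-\bar x_R(t)|\le C_1u$ for every ring link $i$ of $R$.*

*(c) In each ring, $b$ is exposed in at least $\pi_b(t-N)-C_1u$ slots of $[N,t)$.*

The proof, in Appendix C, uses a discrete maximum principle on the ring. We now fix $D=2C_1$ and obtain the main result.

**Proposition 1.** *Let $k\ge2$, and let $\varepsilon>0$ be sufficiently small in terms of $k$. The arrival vector of $\mathcal G_k$ lies in $\left(1-\frac1{40k+60}\right)\Lambda$. Under any scheduler that satisfies (A1)–(A3) with $\eta=\varepsilon^{10}$, and from any initial state,*
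$$\Pr\Big\{\liminf_{t\to\infty}\frac{q^*(t)}t>0\Big\}>0\qquad\text{and}\qquad\Pr\{q^*(t)\to\infty\}=1 .$$

*Proof.* The first statement is Lemma 1. We next show that, starting from (4), condition (H) holds forever on the event of Lemma 2(b). Suppose that it holds on $[N,t]$.

If both nodes $b$ are exposed in a settled slot, then the bridge is scheduled. Otherwise, adding it would remove at most two probes and gain at least $\kappa\varepsilon^2u/2$. By Lemma 8(c), locked periods therefore cover at least
$$(2\pi_b-1)(t-N)-O(u)\ge0.4598(t-N)-O(u)$$
slots of $[N,t)$.

Let $Z_R(t)$ count the settled slots of $[N,t)$ in which ring $R$ is split. By (2), (3), and Lemma 3(a),
$$n\bar x_R(t)=nN-0.026(t-N)+Z_R(t)+O(\varepsilon^5u).\tag{11}$$
Put $Z=\min\{Z_1,Z_2\}$. By (11), the ring that attains this minimum at time $t_j$ satisfies the condition of Lemma 7. Hence $Z(t_j)\ge Z(s_j)+0.059(t_j-s_j)$. An unfinished locked period has length $O(u)$. Summing over the periods gives
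$$Z(t)\ge0.059\cdot0.4598\,(t-N)-O(u)\ge0.027(t-N)-O(u).$$
From (11), and from (3) and Lemma 8(a), we obtain
$$\bar x_R(t)\ge N+\frac{0.001}n(t-N)-O(u),\qquad x_f(t)\ge N+0.002(t-N)-O(u).$$
Since $u=\varepsilon^5t$, both are at least $2\kappa t$ for small $\varepsilon$. Lemma 8(b) gives $|x_i-\bar x_R|\le Du/2$, and Lemma 7 gives $F\le110u$.

Every inequality in (H) thus holds with a margin proportional to $t$. A workload changes by at most $\varepsilon^{-7/2}$ per slot, so for large $N$, (H) also holds at $t+1$. By induction, (H) holds forever, and the queues grow linearly.

Now consider any history whose current state has $q^*\le Q$. Choose $N$ large in terms of $Q$, and large enough that the event of Lemma 2(b) has probability at least $1/2$. With a probability bounded below uniformly over such histories, the following occurs in the next $N$ slots:

- No packet arrives at a fast link.
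- No transmission on a ring link or on the bridge succeeds.
- Each ring link and the bridge receive exactly enough packets to reach $\lceil\mu_iN\rceil$.

After relabeling time, the state then satisfies (4). So the conditional probability of linear growth is at least some $p_Q>0$ whenever $q^*\le Q$. This proves the first assertion.

By Lévy's zero–one law, linear growth occurs almost surely on the event that $q^*(t)\le Q$ infinitely often. These two events are disjoint, so the latter has probability zero for every $Q$. This proves the second assertion. ∎

**Proposition 2.** *For every $k\ge2$,*
$$\frac{k-1}{k+1}\le\gamma_k\le1-\frac1{40k+60}.$$

*Proof.* The upper bound follows from Proposition 1. The lower bound is the known-rate form of the guarantee in [4], and we include its proof for completeness.

Put $\alpha=\frac{k-1}{k+1}$. We use the following fact from [4, Lemma 1 and Appendix A]. For any nonnegative weights and any matching $S$, there are node-disjoint moves whose gains sum to at least $\alpha\max_{S'}w(S',t)-w(S,t)$.

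Let $\boldsymbol\lambda\in\alpha\Lambda$, fix any $\eta\in(0,1)$, and shift time so that $q^*(t)\le t$. The conditional drift of $\frac12\sum_iq_i^2$ in slot $t$ is at most
$$\sum_i\rho_iw_i(t)-w(S_t,t)+|\mathcal L| .$$
This is $O(\eta t+1)$ in settled slots and $O(t)$ in all slots, with constants that now depend on the network. The martingale part has increments $O(t)$, so it is $o(t^2)$ almost surely. Letting $N\to\infty$ in Lemma 2(b), we get $\limsup_tt^{-2}\sum_iq_i(t)^2=O(\eta)$ almost surely. Since $\eta$ is arbitrary, the network is rate stable. ∎

*Remarks:* The network has only $8k+15$ nodes. Hence no $k$ with $2\le k\le(m-15)/8$ makes the protocol throughput optimal on all networks with at most $m$ nodes.

The weights enter the proof of Proposition 1 only through the ratios $w_i/x_i$ and the bound of $1$ on their change per slot. The proof therefore also covers the plain queue-length weights of [3], if the middle column of the table is read as $\mu_i$ instead of $\mu_i^2$.

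## V. Extension to Learned Rates

A learning scheme satisfies (A3) only after some random time. This is enough for divergence.

By *A$^k$-UCB without resets* we mean the scheme of [4] with a single initialization. The sample counts, empirical means, clock, and schedule are carried across frames, and only the queue lengths are refreshed at each frame start. If the current frame began in slot $t'$, the index of link $i$ is
$$\frac{q_i(t')}{q^*(t')}\,\hat\mu_i+\sqrt{\frac{(|\mathcal L|+1)\ln t}{\hat\tau_i}} ,$$
where $\hat\tau_i$ is the sample count, $\hat\mu_i$ is the empirical rate, and $0/0=1$.

**Proposition 3.** *Consider $\mathcal G_k$ with $k\ge2$ and the parameters of Proposition 1.*

*(a) If a scheduler satisfies (A1) and (A2) with indices $q_i(t)\hat\mu_i(t)$, and $\hat\mu_i(t)\to\mu_i$ almost surely for all $i$, then $q^*(t)\to\infty$ almost surely.*

*(b) Under A$^k$-UCB without resets, with any fixed frame length $T$, we have $\limsup_t\frac1t\sum_{s\le t}q^*(s)=\infty$ almost surely.*

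*Proof.* Fix $C_0$, and let $\mathcal E_m$ be the event that (A3) holds for all $t\ge m$. Modify the scheduler so that it switches to the protocol with exact weights at the first violation of (A3) at or after slot $m$. Proposition 1 applies to the modified scheduler from slot $m$ on, and the two schedulers coincide on $\mathcal E_m$. Hence $q^*(t)\to\infty$ almost surely on $\bigcup_m\mathcal E_m$. In case (a), this union has probability one.

For (b), first consider the event $q^*(t)/t\to0$. All arrival rates are positive, so every $\hat\tau_i$ grows linearly. The confidence terms then vanish and $\hat\mu_i\to\mu_i$, almost surely. After multiplication by $\max\{q^*(t'),1\}$, the indices eventually satisfy (A3) with $C_0=2T+2$. So $q^*(t)\to\infty$ on this event.

On the complementary event, $\limsup_tq^*(t)/t>0$. Queues change by at most one packet per slot, so the time average is again unbounded. ∎

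With resets, the confidence terms are large at the start of every frame, and (A3) fails. For that scheme we have only the following simple limitation.

**Proposition 4.** *For every $k$, every frame length $T$, and every $\gamma>0$, there are a star network, link rates, and Bernoulli arrivals with $\boldsymbol\lambda\in\gamma\Lambda$ under which A$^k$-UCB is not rate stable.*

*Proof.* Take a star with $d\ge\max\{3,3/\gamma\}$ links, all of rate $\mu=1/(dT)$. Until the first success in a frame, all empirical means are zero, so the schedule does not depend on the queues. In a run of the frame in which every transmission is made to fail, some link $i$ is scheduled at most $T/d$ times in expectation.

A real frame contains a success with probability at most $\mu T=1/d$. So, given any history, link $i$ sends at most $2\mu T/d$ packets per frame in expectation. Set $\lambda_i=3\mu/d$ and all other arrival rates to zero. Then $\boldsymbol\lambda\in\gamma\Lambda$, and $q_i$ grows linearly. ∎

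## VI. Conclusion

We showed that size-$k$ augmentation with accurate weights is not throughput optimal under independent Bernoulli arrivals for any $k\ge2$. With exact weights, its worst-case loss is $\Theta(1/k)$. A loss of the order allowed in [3], [4] is thus caused by the augmentation rule itself, and perfect knowledge of the link rates does not remove it.

Several questions remain open. Our two bounds on the loss differ by a constant factor. The example is not bipartite and uses widely separated link rates, so it does not settle input-queued switches or networks with equal rates. Finally, we do not know whether the repeated exploration of A$^k$-UCB, with a frame length tuned to the network and its rates, can beat the bound that holds for exact weights.

## References

[1] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, vol. 37, no. 12, 1992.

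[2] L. Tassiulas, "Linear complexity algorithms for maximum throughput in radio networks and input queued switches," in *Proc. IEEE INFOCOM*, 1998.

[3] L. Bui, S. Sanghavi, and R. Srikant, "Distributed link scheduling with constant overhead," *IEEE/ACM Trans. Netw.*, vol. 17, no. 5, 2009. Earlier version: arXiv:cs/0611064.

[4] D. Park, S. Kang, and C. Joo, "A learning-based distributed algorithm for scheduling in multi-hop wireless networks," arXiv:2312.04754, 2023.

[5] S. Pettie and P. Sanders, "A simpler linear time $2/3-\epsilon$ approximation for maximum weight matching," *Inf. Process. Lett.*, vol. 91, no. 6, 2004.

[6] C. Joo, X. Lin, and N. B. Shroff, "Greedy maximal matching: Performance limits for arbitrary network graphs under the node-exclusive interference model," *IEEE Trans. Autom. Control*, vol. 54, no. 12, 2009.

[7] A. Dimakis and J. Walrand, "Sufficient conditions for stability of longest-queue-first scheduling: Second-order properties using fluid limits," *Adv. Appl. Probab.*, vol. 38, no. 2, 2006.

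[8] J. Ghaderi, S. Borst, and P. Whiting, "Queue-based random-access algorithms: Fluid limits and stability issues," arXiv:1302.5945, 2013.

[9] P. R. Kumar and T. I. Seidman, "Dynamic instabilities and stabilization methods in distributed real-time scheduling of manufacturing systems," *IEEE Trans. Autom. Control*, vol. 35, no. 3, 1990.

[10] A. N. Rybko and A. L. Stolyar, "Ergodicity of stochastic processes describing the operation of open queueing networks," *Probl. Inf. Transm.*, vol. 28, no. 3, 1992.

[11] J. Edmonds, "Maximum matching and a polyhedron with 0,1-vertices," *J. Res. Nat. Bur. Standards B*, vol. 69, 1965.

## Appendix A: Proof of Lemma 1

Put $\theta=0.05/n$, $d=0.002/n$, and $\beta=(\theta+0.002)/2<0.005$. We serve all loads in total time $1-\theta$. Define
$$m_a=\pi_a+d-0.14,\qquad m_b=\pi_b+d-0.722,\qquad m_{v_1}=\pi_{v_1}+d-\beta,$$
and let $m_v=\pi_v+d$ for the other ring nodes. These numbers are positive and sum to $0.14-\beta$. We use the following schedules.

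1. For time $0.722-2\beta$, schedule $f$, with $M_b$ in both rings.
2. For each $R$ and for time $\beta$, schedule $f$ and $e_R$, with $M^*$ in $R$ and $M_b$ in $R'$.
3. For each $R$, each node $v$ of $R'$, and for time $m_v$, schedule $e_R$, with $M_a$ in $R$ and $M_v$ in $R'$.

The total time is $1.002-2\beta=1-\theta$. The bridge receives time $0.722$, and each shared link receives $0.14$.

Each ring node $v$ is exposed for time exactly $\pi_v+d$. The part of this time not used by $f$ or a shared link is enough for the probe at $v$, together with the trigger if $v=a$.

The two ring links at $v$ receive total time $1-\theta-\pi_v-d$, which equals their total load in (2). On an odd ring, these node sums determine the value on every link. So each ring link receives exactly its load. ∎

## Appendix B: Proof of Lemma 2

We have $q^*(t)\le t$, so the index error in slot $t$ is at most $2\eta t$. Each weight changes by at most $1$ per slot.

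(a) By (A1), each move made in slots $s,\dots,t$ lowers $w(\cdot,t)$ by at most $|\mathcal L|(2\eta t+t-s)$. The moves form a walk in $\mathcal S$. Erasing its loops leaves fewer than $|\mathcal S|$ of these moves, and they still lead from $S$ to $S'$. This proves (a).

(b) The expression inside the absolute value in (3) is a sum of martingale differences, each bounded by $2/\mu_i$. So (3) follows from Azuma's inequality and a union bound over $i$, $s$, and $t$.

Call an unsettled slot $t$ *successful* if the event in (A2) occurs in slot $t+1$. This has conditional probability at least $\delta$. Consider a window $[s,(1+\eta)s]$. Within it, all indices are within $5\eta s$ of the weights at time $s$. Thus each move lowers $w(\cdot,s)$ by at most $5|\mathcal L|\eta s$.

If $t$ and $t+1$ lie in the window and $t$ is successful, then
$$w(S_{t+1},s)-w(S_t,s)\ge(K-6|\mathcal L|)\eta s>5|\mathcal L|(|\mathcal S|-1)\eta s .$$
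By loop erasure, the scheduler cannot return to $S_t$ within the window. Each window therefore contains at most $|\mathcal S|+1$ successful slots.

The interval $[N,t]$ is covered by $O(\eta^{-1}\ln t)$ windows. By Azuma's inequality and a union bound, with probability tending to $1$ as $N\to\infty$, every $t\ge N$ satisfies
$$\delta\cdot\#\{\text{unsettled slots in }[N,t]\}\le O(|\mathcal S|\eta^{-1}\ln t)+t^{2/3}.$$
For large $N$, the right side is at most $\delta\eta t$. ∎

## Appendix C: Proof of Lemma 8

We use only (3), the bound on unsettled slots, the bound $F\le200u$, and two qualitative facts about settled slots. The bridge excludes the shared links (Lemma 3), and an idle ring is not split (Lemma 4). Hence the constants in this proof do not depend on $D$.

(a) The two shared links are never busy together, and they are busy for at least $0.28(t-s)-O(u)$ slots in total. In the settled slots among these, the bridge is not scheduled.

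(b), (c) Fix a ring. Let $E_v(t)$ count the slots in $[N,t)$ in which $v$ is exposed, and put
$$y_v(t)=E_v(t)-\pi_v(t-N).$$
Some node is exposed in every slot, and $\sum_v\pi_v=1$. So $\sum_vy_v$ is nondecreasing.

Let $L_v$ be the total workload of the two ring links at $v$. These links are nonempty by (H). By (2), (3), and (4),
$$L_v(t)=2N-\frac{0.052}n(t-N)+y_v(t)+O(u).\tag{12}$$
We establish three properties of $y$.

1. *For $v\ne b$, $y_v$ decreases by at most $O(u)$ over any interval.* The fast links at $v$ are busy for $\pi_v(t-s)+O(u)$ slots of $[s,t)$, and $v$ is exposed in those slots.

2. *For every $v$, $y_v$ increases by at most $O(u)$ over an interval that has no settled slot in which $v$ is idle.* In such an interval, every settled slot that exposes $v$ has a busy non-ring link at $v$. For $v\ne b$, use the count in property 1. For $v=b$, use (a) and $0.72+\nu\le\pi_b$.

3. *If $v_j$ is idle in a settled slot, then $y_{v_j}\le\frac12(y_{v_{j-1}}+y_{v_{j+1}})+O(u)$*, with subscripts taken modulo $n$. The ring uses $M_{v_j}$. The two moves that shift the exposed node give $x_{v_jv_{j\pm1}}\le x_{v_{j\pm1}v_{j\pm2}}+Ku$. Adding them yields $2L_{v_j}\le L_{v_{j-1}}+L_{v_{j+1}}+2Ku$, and (12) gives the property.

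Let $\hat y_v(t)=\max_{N\le s\le t}y_v(s)$, which is nonnegative. Take a time at which this maximum is attained. Go back to the last earlier settled slot in which $v$ is idle, or to $N$ if there is none. Properties 2 and 3 give, for every $j$,
$$\hat y_{v_j}(t)\le\tfrac12\big(\hat y_{v_{j-1}}(t)+\hat y_{v_{j+1}}(t)\big)+O(u).$$
The second differences of $\hat y$ around the ring are thus at least $-O(u)$. They sum to zero, so each is $O(u)$ in absolute value. The first differences also sum to zero, so they too are $O(u)$. Hence, at every time, the values $\hat y_v$ agree up to $O(u)$.

Put $Y=\hat y_b(t)\ge0$, and let $s\le t$ satisfy $y_b(s)=Y$. By property 1, every $v\ne b$ has $y_v(s)\ge\hat y_v(s)-O(u)\ge Y-O(u)$. Therefore
$$\sum_vy_v(t)\ge\sum_vy_v(s)\ge nY-O(u).$$
Also, $y_v(t)\le\hat y_v(t)\le Y+O(u)$ for every $v$. It follows that $y_v(t)=Y+O(u)$ for all $v$.

Taking $v=b$ proves (c). By (12), the sums $L_v$ agree up to $O(u)$. On an odd ring, the workload of each link is half of an alternating sum of the $L_v$, with one more positive term than negative terms. So the link workloads also agree up to $O(u)$, which proves (b). ∎
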